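\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\vp}{\varepsilon}
\newcommand{\D}{\overset{\mathrm{D}}{=}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Even-moment inequalities via maximal skewness]{Exact even-moment inequalities in Hilbert spaces via maximal skewness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2010]{60E15; 60B11; 60G50}
\keywords{Sums of independent random vectors; Hilbert spaces; dimensionality reduction; exact bounds; skewness; Hoeffding-type and Rosenthal-type inequalities}

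\begin{abstract}
We find the maximum of each even moment of the norm of a sum of independent zero-mean random vectors in a Hilbert space, given the distributions of the norms of the summands. No symmetry is assumed. For all even orders at once, the maximum is attained in dimension one, by summands whose large values are positive and whose small values are negative. We also obtain: (i) a device that carries over to Hilbert spaces, without loss, any upper bound on an even moment of a sum of independent zero-mean real random variables stated in terms of the distributions of their absolute values; (ii) exact Hoeffding-type bounds on even moments for independent vectors with values in balls; (iii) the exact Rosenthal-type bound in Hilbert spaces for all real orders $p\ge5$. For real orders $p\ge3$, the main inequality is proved up to a factor $2$. This factor is removed when $p\ge5$ and each summand is a mixture of zero-mean distributions on lines.
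\end{abstract}

\maketitle

\section{Introduction}\label{intro}

This paper concerns the following question. Independent zero-mean random vectors $X_1,\dots,X_n$ in a real separable Hilbert space $H\ne\{0\}$ have norms with given distributions. How large can the moments of $\|X_1+\dots+X_n\|$ be, and can they be larger than for real-valued random variables (r.v.'s)?

Pinelis \cite[Theorem~4.1]{spher} showed, by averaging over one-dimensional projections, that linear inequalities between absolute moments of one order $p$ pass from $\R$ to $H$ with the same constants. Projections change the distributions of the norms. So that theorem does not cover bounds involving moments of several orders, truncated moments, or tails of the $\|X_j\|$'s. We will answer the question completely for moments of even order, and this will transfer all such bounds on even moments.

Let $x\cdot y$ denote the inner product in $H$, and also the product of two real numbers. For $x\in H$ and $l=0,1,\dots$, let
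\[
x^{[2l]}:=\|x\|^{2l}\in\R,\qquad x^{[2l+1]}:=\|x\|^{2l}x\in H,
\]
with $0^0:=1$. For a random vector $X$ with $\E\|X\|^k<\infty$, let
\[
M_k(X):=\|\E X^{[k]}\|.
\]
Thus $M_k(X)=\E\|X\|^k$ for even $k$, whereas for odd $k$ the number $M_k(X)$ measures the asymmetry of $X$.

Take $x,y\in H$ and write $x\cdot y=c\|x\|\,\|y\|$, with $c:=0$ if $x=0$ or $y=0$. Let $\eta_{x,y}$ be the r.v.\ taking the values $\|x\|\pm\|y\|$ with probabilities $(1\pm c)/2$. Then
\begin{equation}\label{eq:eta}
\E\eta_{x,y}^2=\|x+y\|^2
\end{equation}
and
\begin{equation}\label{eq:Q}
Q_l(x,y):=\E\eta_{x,y}^{2l}=\sum_{i=0}^{2l}\binom{2l}i x^{[i]}\cdot y^{[2l-i]}.
\end{equation}
So, by Jensen's inequality,
\begin{equation}\label{eq:delta}
\delta_l(x,y):=Q_l(x,y)-\|x+y\|^{2l}\ge0.
\end{equation}
Hence, for independent random vectors $A$ and $X$ and \emph{even} $k$,
\begin{equation}\label{eq:binom}
M_k(A+X)\le\sum_{i=0}^k\binom ki M_i(A)M_{k-i}(X).
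\end{equation}

One cannot iterate \eqref{eq:binom}, because its right-hand side contains odd moments, and for odd $k$ the inequality may fail. For example, in $H=\mathbb C=\R^2$ let $A$ and $X$ be uniformly distributed on the square roots and the cube roots of unity, respectively. Then all odd moments of $A$ and $X$ vanish, but $M_5(A+X)=1$.

In Section~\ref{binomial} we show that the excess in the odd moments is paid for by the deficits \eqref{eq:delta} in the even ones. The extremal problem is then solved in Theorem~\ref{th:main} in Section~\ref{exact}. Applications, and partial results for moments of other orders, are given in Section~\ref{extensions}.

\section{Moments of a sum of random vectors via a binomial inequality}\label{binomial}

Fix a natural number $m$. Call a polynomial $F(t)=\sum_{k=0}^{2m}a_kt^k$ \emph{admissible} if all the $a_k$'s are nonnegative and $F^{(4)}\ge0$ on the whole real line. Let $a_k:=0$ for $k>2m$.

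\begin{lemma}\label{lem:pay}
If $F$ is admissible, then for all $x,y\in H$
\begin{equation}\label{eq:pay}
\|x+y\|\sum_l a_{2l+1}\delta_l(x,y)\le\sum_l a_{2l}\delta_l(x,y).
\end{equation}
\end{lemma}

\begin{proof}
Let $F[t_0,\dots,t_4]$ denote the divided difference of $F$, with repeated nodes allowed. We claim that, for all real $u$ and $\rho$,
\begin{multline}\label{eq:ident}
\sum_{l\ge1}(a_{2l}-\rho a_{2l+1})\big(u^{2l}-\rho^{2l}-l\rho^{2l-2}(u^2-\rho^2)\big)\\
=(u^2-\rho^2)^2\,F[u,-u,\rho,-\rho,-\rho].
\end{multline}
Both sides are linear in $F$. So it is enough to check \eqref{eq:ident} for the generating function $F(t)=1/(1-wt)=\sum_kw^kt^k$ with small $w$, and then to compare the coefficients of $w^k$. For this function, $F[t_0,\dots,t_4]=w^4/\prod_i(1-wt_i)$, and the left-hand side of \eqref{eq:ident} is
\begin{multline*}
(1-w\rho)\Big(\frac1{1-w^2u^2}-\frac1{1-w^2\rho^2}-\frac{w^2(u^2-\rho^2)}{(1-w^2\rho^2)^2}\Big)\\
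=\frac{w^4(u^2-\rho^2)^2}{(1-w^2u^2)(1-w\rho)(1+w\rho)^2}.
\end{multline*}
This proves the claim.

For admissible $F$, the divided difference in \eqref{eq:ident} is a value of $F^{(4)}/24$, and so it is nonnegative. Substitute $\rho=\|x+y\|$ and $u=\eta_{x,y}$, and take the expectation. By \eqref{eq:eta}--\eqref{eq:delta}, this gives $\sum_l(a_{2l}-\rho a_{2l+1})\delta_l(x,y)\ge0$.
\end{proof}

Now let $F$ be admissible, let $A$ and $X$ be independent random vectors in $H$ with finite moments of order $2m$, and let $Z:=A+X$. Write $Q_l$ and $\delta_l$ for $Q_l(A,X)$ and $\delta_l(A,X)$. We have $Z^{[2l]}=Q_l-\delta_l$ and $Z^{[2l+1]}=Q_lZ-\delta_lZ$. Since $\delta_l\ge0$, it follows that
\[
M_{2l}(Z)=\E Q_l-\E\delta_l,\qquad
M_{2l+1}(Z)\le\|\E Q_lZ\|+\E\delta_l\|Z\|.
\]
So, by Lemma~\ref{lem:pay},
\begin{equation}\label{eq:step}
\sum_ka_kM_k(Z)\le\sum_{l=0}^m a_{2l}\E Q_l+\sum_{l=0}^{m-1}a_{2l+1}\|\E Q_lZ\|.
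\end{equation}
By \eqref{eq:Q} and independence,
\begin{equation}\label{eq:even}
\E Q_l\le\sum_{i=0}^{2l}\binom{2l}iM_i(A)M_{2l-i}(X).
\end{equation}

Next, for $0\le i\le2l$,
\begin{equation}\label{eq:term}
\big\|\E\,(A^{[i]}\cdot X^{[2l-i]})A\big\|\le M_{i+1}(A)M_{2l-i}(X).
\end{equation}
Indeed, for even $i$ the expectation in \eqref{eq:term} equals $\E\|X\|^{2l-i}\,\E A^{[i+1]}$. For odd $i$ it equals $\E\,(A^{[i]}\cdot v)A$, where $v:=\E X^{[2l-i]}$. Its norm is then at most $\|v\|\E\|A\|^{i+1}$, which is the right-hand side of \eqref{eq:term} because $i+1$ is even.

Similarly, $\|\E\,(A^{[i]}\cdot X^{[2l-i]})X\|\le M_i(A)M_{2l+1-i}(X)$. Hence, by \eqref{eq:Q} and Pascal's rule,
\begin{equation}\label{eq:odd}
\|\E Q_lZ\|\le\sum_{i=0}^{2l+1}\binom{2l+1}iM_i(A)M_{2l+1-i}(X).
\end{equation}
Combining \eqref{eq:step}, \eqref{eq:even}, and \eqref{eq:odd}, we see that \eqref{eq:binom} does hold after summation with admissible weights:
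\begin{equation}\label{eq:weighted}
\sum_ka_kM_k(A+X)\le\sum_ka_k\sum_{i=0}^k\binom kiM_i(A)M_{k-i}(X).
\end{equation}
This inequality can be iterated, which yields the following comparison theorem. The summands in it need not be centered.

\begin{theorem}\label{th:compare}
Let $X_1,\dots,X_n$ be independent random vectors in $H$, with sum $S$. Let $Y_1,\dots,Y_n$ be independent real-valued r.v.'s, with sum $T$. Suppose that all of them have finite moments of order $2m$ and that
\begin{equation}\label{eq:dom}
M_k(X_j)\le\E Y_j^k\quad\text{for all $j$ and all }k=1,\dots,2m.
\end{equation}
Then, for every admissible polynomial $F(t)=\sum_ka_kt^k$,
\begin{equation}\label{eq:compare}
\sum_ka_kM_k(S)\le\E F(T).
\end{equation}
In particular, $\E\|S\|^{2m}\le\E T^{2m}$.
\end{theorem}

\begin{proof}
For $n=1$, \eqref{eq:compare} follows from \eqref{eq:dom}. For $n\ge2$, let
\[
\tilde F(t):=\E F(t+Y_n)=\sum_i\tilde a_it^i,\qquad
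\tilde a_i=\sum_{k\ge i}a_k\binom ki\E Y_n^{k-i}.
\]
By \eqref{eq:dom}, $\tilde a_i\ge0$. Also, $\tilde F^{(4)}(t)=\E F^{(4)}(t+Y_n)\ge0$. So $\tilde F$ is admissible. By \eqref{eq:weighted}, \eqref{eq:dom}, and induction on $n$,
\[
\sum_ka_kM_k(S)\le\sum_i\tilde a_iM_i(S-X_n)\le\E\tilde F(T-Y_n)=\E F(T).\qedhere
\]
\end{proof}

The closest result known to us is the recent theorem of Kumar and Meka \cite[Theorem~1]{KM}: for Hermitian matrices $B,C$ and even $k$,
\[
\tr(B+C)^k\le\sum_i\binom ki\tr B^iC^{k-i}.
\]
They also note that this can fail for odd $k\ge5$. If vectors are represented as linear combinations of anticommuting Hermitian involutions, then their inequality becomes \eqref{eq:delta}. It thus gives the last assertion of Theorem~\ref{th:compare} for $n=2$. The passage to $n\ge3$ is what requires \eqref{eq:pay} and \eqref{eq:odd}.

\section{An exact bound in terms of the distributions of the norms}\label{exact}

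Let $R\ge0$ be a r.v.\ with $\E R<\infty$ and with nondecreasing quantile function $q$. Choose $\tau\in(0,1)$ so that $\int_0^\tau q=\int_\tau^1q$, and let $V$ be uniformly distributed on $(0,1)$. Any r.v.\ distributed as
\[
Y:=q(V)\operatorname{sign}(V-\tau)
\]
will be called a \emph{maximally skewed version} of $R$. Thus $\E Y=0$ and $|Y|\D R$, where $\D$ denotes equality in distribution. With $r:=q(\tau)$, we have $Y=|Y|$ if $|Y|>r$, and $Y=-|Y|$ if $|Y|<r$.

\begin{lemma}\label{lem:skew}
Let $X$ be a zero-mean random vector in $H$ with $\|X\|\D R$. Let $w\colon[0,\infty)\to\R$ be nondecreasing, with $\E|w(R)|R<\infty$. Then
\[
\|\E w(\|X\|)X\|\le\E|w(R)-w(r)|R=\E w(|Y|)Y.
\]
\end{lemma}

\begin{proof}
Since $\E X=0$ and $\E Y=0$, we may replace $w$ by $w-w(r)$ in the first and last expressions. It remains to note that $(w(|Y|)-w(r))Y\ge0$.
\end{proof}

Let $\F$ be the class of functions $f\colon\R\to[0,\infty]$ of the form $f(t)=\sum_{m\ge0}c_mt^{2m}$ with all $c_m\ge0$. Below, $\vp,\vp_1,\vp_2,\dots$ are Rademacher r.v.'s, independent of each other and of everything else.

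For independent \emph{symmetric} random vectors, the inequality
\begin{equation}\label{eq:symm}
\E f\Big(\Big\|\sum_jX_j\Big\|\Big)\le\E f\Big(\sum_j\vp_j\|X_j\|\Big)
\end{equation}
is well known, for $f\in\F$ and for wider classes of functions. See \cite{utev,hotelling,dimred} for dimensionality reduction of this kind. Without symmetry, \eqref{eq:symm} is false even in $\R$, and the usual symmetrization costs a factor $2^{2m}$ in the moment of order $2m$. For zero-mean summands, Pinelis and Sakhanenko \cite{PS} proved that
\begin{equation}\label{eq:PS}
\E\cosh\lambda\Big\|\sum_jX_j\Big\|\le\prod_j\E\big(e^{\lambda\|X_j\|}-\lambda\|X_j\|\big),\qquad\lambda>0.
\end{equation}

The exact bound for zero-mean summands is as follows.

\begin{theorem}\label{th:main}
Let $R_1,\dots,R_n$ be nonnegative r.v.'s with finite means, and let $Y_1,\dots,Y_n$ be independent maximally skewed versions of them. Let $X_1,\dots,X_n$ be independent zero-mean random vectors in $H$ such that $\P(\|X_j\|>t)\le\P(R_j>t)$ for all $j$ and $t$. Then, for all $f\in\F$ and $x\in H$,
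\begin{equation}\label{eq:main}
\E f\Big(\Big\|x+\sum_{j=1}^nX_j\Big\|\Big)\le\E f\Big(\|x\|+\sum_{j=1}^nY_j\Big).
\end{equation}
Equality holds if $X_j=Y_je$ for all $j$, where $e$ is a unit vector with $x=\|x\|e$.
\end{theorem}

\begin{proof}
It is enough to consider $f(t)=t^{2m}$ with $m\ge1$. We may assume that $\E R_j^{2m}<\infty$ for all $j$, since otherwise the right-hand side of \eqref{eq:main} is infinite. By coupling, we may also assume that the pairs $(X_j,R_j)$ are independent and $\|X_j\|\le R_j$. The random vectors
\[
X_j':=\Big(X_j,\ \vp_j\sqrt{R_j^2-\|X_j\|^2}\Big)\in H\oplus\R
\]
are independent and zero-mean, and $\|X_j'\|=R_j$. Moreover,
\[
\Big\|x+\sum_jX_j\Big\|\le\Big\|(x,0)+\sum_jX_j'\Big\|.
\]

For even $k$ we have $M_k(X_j')=\E Y_j^k$. For odd $k$, Lemma~\ref{lem:skew} with $w(t)=t^{k-1}$ gives $M_k(X_j')\le\E Y_j^k$. Condition \eqref{eq:dom} also holds for the constants $X_0':=(x,0)$ and $Y_0:=\|x\|$. So \eqref{eq:main} follows from Theorem~\ref{th:compare}. The statement on equality is obvious.
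\end{proof}

Since $\E e^{\pm\lambda Y_j}\le\E(e^{\lambda R_j}-\lambda R_j)$, Theorem~\ref{th:main} contains the exact form of \eqref{eq:PS}. This special case, $f(t)=\cosh\lambda t$, can also be derived from Tropp's trace inequality \cite[Lemma~3.4]{tropp}, a consequence of Lieb's concavity theorem, by the matrix representation mentioned above. However, that derivation compares two power series in $\lambda$ only pointwise, whereas Theorem~\ref{th:main} compares all their coefficients.

Apart from degenerate cases, there are no other maximizers.

\begin{proposition}\label{prop:unique}
In Theorem~\ref{th:main}, let $n\ge2$, $x=0$, and $f(t)=t^{2m}$ with $m\ge3$. Suppose that, for each $j$, we have $\|X_j\|\D R_j$, $\E R_j^{2m}<\infty$, and the support of $R_j$ contains at least two positive points. Then equality in \eqref{eq:main} implies that there is a unit vector $e$ with $X_j\D Y_je$ for all $j$.
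\end{proposition}

\begin{proof}
Let $A:=X_1+\dots+X_{n-1}$. Use \eqref{eq:even}, and then \eqref{eq:compare} for $A$ and the polynomial $\E(t+Y_n)^{2m}$. This gives $\E Q_m(A,X_n)\le\E(\sum_jY_j)^{2m}$. So equality in \eqref{eq:main} forces $\delta_m(A,X_n)=0$ almost surely (a.s.). By the strict form of Jensen's inequality, $A$ and $X_n$ are then a.s.\ linearly dependent.

These two random vectors are independent, and neither is a.s.\ zero. So, by Fubini's theorem, both lie a.s.\ on one fixed line $\R e$, where $\|e\|=1$. The components of the $X_j$'s orthogonal to $e$ have variances adding up to $0$. Hence $X_j=\xi_je$ for some real-valued $\xi_j$.

Now compare the multinomial expansions of $\E(\sum\xi_j)^{2m}$ and $\E(\sum Y_j)^{2m}$. Since $|\E\xi_j^k|\le\E Y_j^k$, the corresponding terms must be equal. In particular,
\begin{equation}\label{eq:33}
\E\xi_i^3\,\E\xi_j^{2m-3}=\E Y_i^3\,\E Y_j^{2m-3}>0\quad\text{for }i\ne j.
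\end{equation}
The positivity follows from Lemma~\ref{lem:skew} and the condition on the supports. So $\E(s_i\xi_i)^3=\E Y_i^3$ for some signs $s_i$.

Let $r_i>0$ be the threshold $r$ for $R_i$. Equality in Lemma~\ref{lem:skew} with $w(t)=t^2$ means that $(\xi_i^2-r_i^2)s_i\xi_i\ge0$ a.s. Together with $\E\xi_i=0$, this yields $s_i\xi_i\D Y_i$. By \eqref{eq:33}, all the $s_i$'s are equal.
\end{proof}

\section{Extensions and applications}\label{extensions}

\subsection{A device for transferring bounds on even moments from the real line to Hilbert spaces}

Let $\mathcal L(R)$ denote the distribution of $R$. The r.v.'s $Y_j$ in Theorem~\ref{th:main} are themselves independent and zero-mean, with $|Y_j|\D R_j$. So, taking $R_j=\|X_j\|$, we obtain

\begin{theorem}\label{th:device}
Let $f\in\F$, and let $B$ be any $[0,\infty]$-valued function of $n$ probability distributions on $[0,\infty)$. Suppose that
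\[
\E f(\xi_1+\dots+\xi_n)\le B\big(\mathcal L(|\xi_1|),\dots,\mathcal L(|\xi_n|)\big)
\]
for all independent zero-mean real-valued r.v.'s $\xi_1,\dots,\xi_n$. Then
\[
\E f(\|X_1+\dots+X_n\|)\le B\big(\mathcal L(\|X_1\|),\dots,\mathcal L(\|X_n\|)\big)
\]
for all independent zero-mean random vectors $X_1,\dots,X_n$ in $H$.
\end{theorem}

No linearity, homogeneity, or monotonicity of $B$ is required. Conditions on the norms, such as boundedness, Bernstein's condition, or prescribed moments, are imposed by letting $B=\infty$ where they fail. In this respect Theorem~\ref{th:device} goes beyond \cite[Theorem~4.1]{spher}. That theorem, on the other hand, allows any order $p>0$ and dependent summands.

\subsection{Application to Hoeffding-type inequalities}

Theorem~\ref{th:compare} also handles restrictions that are not centered at the mean.

\begin{corollary}\label{cor:balls}
Let $W_1,\dots,W_n$ be independent random vectors such that $\|W_j-z_j\|\le\rho_j$, where $z_j\in H$ and $\rho_j>0$ are nonrandom. Let $\mu_j:=\|\E W_j-z_j\|$. Let $Y_1,\dots,Y_n$ be independent zero-mean r.v.'s with $Y_j\in\{\mu_j-\rho_j,\mu_j+\rho_j\}$. Then, for all $f\in\F$,
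\[
\E f\Big(\Big\|\sum_j(W_j-\E W_j)\Big\|\Big)\le\E f\Big(\sum_jY_j\Big).
\]
Equality holds if $W_j=z_j+(Y_j-\mu_j)e$ for a unit vector $e$.
\end{corollary}

\begin{proof}
Adding a symmetric coordinate, as in the proof of Theorem~\ref{th:main}, we may assume that $\|W_j-z_j\|=\rho_j$. Drop the index $j$, and let
\[
X:=W-\E W,\quad R:=\|X\|,\quad a:=\rho-\mu,\quad b:=\rho+\mu.
\]
Then $a\le R\le b$ and $\E R^2=ab=\E Y^2$. Since $Y^2\in\{a^2,b^2\}$, we have $\E g(R^2)\le\E g(Y^2)$ for all convex $g$ on $[a^2,b^2]$. This gives \eqref{eq:dom} for even $k$.

For $l\ge1$, the function $g(v)=v^{l+1/2}-a^{2l}v^{1/2}$ is convex. Therefore
\[
M_{2l+1}(X)=\|\E(R^{2l}-a^{2l})X\|\le\E g(R^2)\le\E g(Y^2)=\E Y^{2l+1}.
\]
Finally, $M_1(X)=0=\E Y$. So Theorem~\ref{th:compare} applies.
\end{proof}

In particular, suppose that the $W_j$'s lie in the unit ball and have a common mean of norm $\mu$. Then the exact bound is $\E f(2(K-\E K))$, where $K$ is binomial with parameters $n$ and $(1-\mu)/2$. For $H=\R$, this is the binomial comparison underlying Hoeffding's inequality \cite[Theorem~1]{hoeffding}.

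\subsection{Moments of real order and Rosenthal-type inequalities}\label{real}

Say that a random vector $X$ is \emph{centered on lines} if $X\D\xi U$, where $U$ is a random unit vector and $\xi$ is a real-valued r.v.\ with $\E(\xi|U)=0$. Integrable symmetric vectors have this property, and so do zero-mean multiples of a fixed vector. Let $t_+:=\max(t,0)$.

\begin{theorem}\label{th:real}
Let $p\ge3$ be real. Let $X_1,\dots,X_n$ be independent zero-mean random vectors in $H$ with finite $p$th moments and with sum $S$. Let $T$ be the sum of independent maximally skewed versions $Y_j$ of the $\|X_j\|$'s.
\begin{enumerate}[(i)]
\item We have $\E\|S\|^p\le2\E T_+^p$.
\item If $p\ge5$ and each $X_j$ is centered on lines, then
\begin{equation}\label{eq:real}
\E\|S\|^p\le\E|T|^p.
\end{equation}
\item If $p\ge5$, then $\E\|S\|^p\le\E|\Pi|^p$, where
\[
\Pi:=\sum_{j=1}^n\Big(\sum_{i=1}^{N_j}\|X_{j,i}\|-\E\|X_j\|\Big).
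\]
Here the $X_{j,i}$'s are copies of $X_j$, the $N_j$'s are Poisson with mean $1$, and all these variables are independent.
\end{enumerate}
\end{theorem}

By (i), Theorem~\ref{th:device} holds for $f(t)=|t|^p$ with any real $p\ge3$, if $B$ is replaced by $2B$ in its conclusion.

For the proof, let $\Psi$ be the class of $C^1$ functions $\psi$ on $\R$ such that $\psi'$ is convex and $\psi'(t)=O(1+|t|^{p-1})$. For r.v.'s with finite $p$th moments, write $\xi\prec Y$ if $\E\psi(\xi)\le\E\psi(Y)$ for all $\psi\in\Psi$. The class $\Psi$ is invariant under shifts and positive dilations. So the relation $\prec$ is preserved under independent summation and under multiplication by nonnegative constants.

If $\psi\in\Psi$, then its odd part $\psi_o$ is in $\Psi$. Moreover, $\psi_o'$ is even and convex, so that $\psi_o(t)/t$ is nondecreasing in $t>0$. Hence, by Lemma~\ref{lem:skew},
\begin{equation}\label{eq:order}
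\pm\xi\prec Y\quad\text{if $\E\xi=0$ and $Y$ is a maximally skewed version of $|\xi|$.}
\end{equation}

\begin{lemma}\label{lem:lines}
Let $p\ge5$. Let $(\xi_j)_{j=1}^n$ and $(Y_j)_{j=1}^n$ be two sequences of independent zero-mean r.v.'s with finite $p$th moments, such that $|\xi_j|\D|Y_j|$ and $\pm\xi_j\prec Y_j$ for all $j$. Then, for any unit vectors $e_1,\dots,e_n$,
\[
\E\Big\|\sum_j\xi_je_j\Big\|^p\le\E\Big|\sum_jY_j\Big|^p.
\]
\end{lemma}

\begin{proof}
First we show, by induction on $n$, that
\begin{equation}\label{eq:line}
\E f\Big(\sum_j\xi_j\Big)\le\E f\Big(\sum_jY_j\Big)
\end{equation}
whenever $f(t)=\E|t+Z|^p$, where $Z$ is symmetric with a finite $p$th moment. Such a function $f$ is even, and $f^{(4)}$ is convex. For $n=1$, equality holds in \eqref{eq:line}.

For signed measures with finite $p$th moments, let
\[
[\mu,\nu]:=\iint f(s+t)\,\mu(ds)\,\nu(dt).
\]
Write $\mu\succ0$ if $\int\psi\,d\mu\ge0$ for all $\psi\in\Psi$. Then
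\begin{equation}\label{eq:pos}
\mu\succ0,\ \nu\succ0\ \implies\ [\mu,\nu]\ge0.
\end{equation}
Indeed, $f'''(s+\cdot)\in\Psi$ for each $s$. So the function $s\mapsto\int f(s+t)\,\nu(dt)$ has a nonnegative third derivative, and hence it belongs to $\Psi$.

Let $\sigma_W$ and $\alpha_W$ denote the symmetric and antisymmetric parts of the distribution of a r.v.\ $W$. Let $A:=\sum_{j<n}\xi_j$ and $C:=\sum_{j<n}Y_j$. Since $f$ is even,
\[
\E f(A+\xi_n)=[\sigma_A,\sigma_{\xi_n}]+[\alpha_A,\alpha_{\xi_n}],
\]
and similarly for $\E f(C+Y_n)$. We have $\sigma_{\xi_n}=\sigma_{Y_n}$. So the induction hypothesis, with $Z+\vp Y_n$ in place of $Z$, gives $[\sigma_A,\sigma_{\xi_n}]\le[\sigma_C,\sigma_{Y_n}]$.

Next, $\int\psi\,d\alpha_W=\E\psi_o(W)$, and $\pm A\prec C$. Therefore $\alpha_C\pm\alpha_A\succ0$, and likewise $\alpha_{Y_n}\pm\alpha_{\xi_n}\succ0$. By \eqref{eq:pos},
\[
2[\alpha_C,\alpha_{Y_n}]-2[\alpha_A,\alpha_{\xi_n}]
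=\sum_\pm[\alpha_C\pm\alpha_A,\ \alpha_{Y_n}\mp\alpha_{\xi_n}]\ge0.
\]
This proves \eqref{eq:line}.

Now we combine the spherical averaging of \cite{spher} with the idea of Lorentz's rearrangement inequality \cite{lorentz}. Let $\theta$ be uniformly distributed on the unit sphere of the span of the $e_j$'s. Then $\kappa:=\E|\theta\cdot e_j|^p>0$ does not depend on $j$. Let $\Phi(a):=\E|\sum_ja_jY_j|^p$ for $a\in[0,\infty)^n$. Applying \eqref{eq:line} for each fixed $\theta$, we get
\begin{equation}\label{eq:avg}
\kappa\E\Big\|\sum_j\xi_je_j\Big\|^p\le\E\Phi(|\theta\cdot e_1|,\dots,|\theta\cdot e_n|).
\end{equation}

For $i\ne j$, let $W:=\sum_{k\ne i,j}a_kY_k$ and $g(t):=p(p-1)|t|^{p-2}$. Since $\E Y_i=\E Y_j=0$,
\begin{multline*}
\partial_i\partial_j\Phi(a)=\E Y_iY_j\big[g(W+a_iY_i+a_jY_j)\\
-g(W+a_iY_i)-g(W+a_jY_j)+g(W)\big].
\end{multline*}
The integrand is nonnegative, because $g$ is convex. So $\partial_j\Phi$ is nondecreasing in each $a_i$ with $i\ne j$. Let $\mathbf1:=(1,\dots,1)$. Integrating along the path $s\mapsto(\min(a_i,s))_{i=1}^n$, we obtain
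\[
\Phi(a)\le\sum_j\int_0^{a_j}\partial_j\Phi(s\mathbf1)\,ds
=\frac1p\sum_ja_j^p\,\partial_j\Phi(\mathbf1).
\]
By Euler's identity, $\sum_j\partial_j\Phi(\mathbf1)=p\Phi(\mathbf1)$. So the right-hand side of \eqref{eq:avg} is at most $\kappa\Phi(\mathbf1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:real}]
(i) We replace the summands one at a time, as in the usual proofs of \eqref{eq:symm}. For $k=0,\dots,n$, let
\[
\phi_k(t):=\E(t+Y_{k+1}+\dots+Y_n)_+^p,\qquad g_k(t):=\phi_k(t)+\phi_k(-t).
\]
Then $\phi_k\in\Psi$. Also, $g_k$ is even and $g_k''$ is convex, which implies that $v\mapsto g_k(\sqrt v)$ is convex. By \eqref{eq:eta}, $g_k(\|x+y\|)\le\E g_k(\eta_{x,y})$.

Fix $x$ and substitute $X_k$ for $y$. Then $\eta_{x,X_k}=\|x\|+\xi$, where $\E\xi=0$ and $|\xi|=\|X_k\|$. By \eqref{eq:order},
\[
\E g_k(\|x+X_k\|)\le\E\phi_k(\|x\|+\xi)+\E\phi_k(-\|x\|-\xi)\le g_{k-1}(\|x\|).
\]
Hence $\E\|S\|^p=\E g_n(\|S\|)\le g_0(0)=2\E T_+^p$.

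(ii) We may assume that $X_j=\xi_jU_j$, where the pairs $(\xi_j,U_j)$ are independent. Given $U_j$, let $\zeta_j$ be a maximally skewed version of $|\xi_j|$ under its conditional distribution, constructed independently for different $j$. By \eqref{eq:order} and Lemma~\ref{lem:lines}, used conditionally on the $U_j$'s, we have $\E\|S\|^p\le\E|\sum_j\zeta_j|^p$. The $\zeta_j$'s are independent and zero-mean, with $|\zeta_j|\D\|X_j\|$. So \eqref{eq:order} and \eqref{eq:line} give \eqref{eq:real}.

(iii) By Minkowski's inequality, both sides depend continuously on the $X_j$'s in $L^p$. So we may assume that each $X_j$ takes finitely many values. Utev's theorem \cite[Theorem~4]{utev}, in the form given in \cite[Theorem~A]{rosenthal}, says that
\begin{equation}\label{eq:utev}
\E\|S\|^p\le\E\Big\|\sum_{j=1}^n\sum_{i=1}^{N_j}X_{j,i}\Big\|^p
\end{equation}
if $p>3$ and the independent zero-mean summands are real-valued. Averaging over projections, as in \cite{spher}, we get \eqref{eq:utev} for our vectors as well.

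For $y\ne0$, let $K_y$ be the number of terms equal to $y$ in the double sum in \eqref{eq:utev}. The $K_y$'s are independent Poisson r.v.'s, with means $\lambda_y=\sum_j\P(X_j=y)$, and $\sum_y\lambda_yy=0$. So the double sum equals $\sum_y(K_y-\lambda_y)y$, whereas $\Pi=\sum_y(K_y-\lambda_y)\|y\|$.

A centered Bernoulli r.v.\ $\beta$ with success probability at most $1/2$ is a maximally skewed version of $|\beta|$. So $-\beta\prec\beta$, by \eqref{eq:order}. Sum independent copies and pass to the Poisson limit, in which all moments converge. This gives $-(K_y-\lambda_y)\prec K_y-\lambda_y$. It remains to apply Lemma~\ref{lem:lines} with $\xi_y=Y_y=(K_y-\lambda_y)\|y\|$ and $e_y=y/\|y\|$.
\end{proof}

\begin{corollary}\label{cor:ros}
Let $p\ge5$. In the setting of Theorem~\ref{th:real}, suppose that
\[
\sum_j\E\|X_j\|^p=c^p\lambda\quad\text{and}\quad\sum_j\E\|X_j\|^2=c^2\lambda
\]
for some $c>0$ and $\lambda>0$. Let $K$ be Poisson with mean $\lambda$. Then
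\[
\E\|S\|^p\le c^p\E|K-\lambda|^p.
\]
This bound is exact when $n$ is unrestricted.
\end{corollary}

The case $H=\R$, including the exactness, is due to Pinelis \cite[Theorem~1.3]{rosenthal}. By \cite[Lemma~2.1]{rosenthal}, $\Pi$ is a limit in distribution of sums of independent zero-mean real-valued r.v.'s satisfying the same two moment conditions. So $\E|\Pi|^p\le c^p\E|K-\lambda|^p$ by Fatou's lemma, and Corollary~\ref{cor:ros} follows from Theorem~\ref{th:real}(iii).

\subsection{Limits of the reduction to one dimension}

Kallenberg and Sztencel \cite{KS} showed that problems about the norms of a martingale and of its increments reduce from $H$ to $\R^2$. The further reduction to $\R$ in Theorem~\ref{th:main} fails for martingales, already for the fourth moment.

To see this, let $Y$ take the values $-1$ and $3$ with probabilities $3/4$ and $1/4$. Then $\E Y=0$ and $\E Y^3=6$. Consider zero-mean martingales $S_k=X_1+\dots+X_k$ such that $\|X_1\|=\|X_2\|=1$ and the conditional distribution of $\|X_3\|$ given the past is that of $|Y|$. Let $b:=12\E Y^2+\E Y^4$. In $\R$ we have $\E S_2^4=8$ and $\E|S_2|=1$. So, by Lemma~\ref{lem:skew},
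\[
\E S_3^4\le8+4\E Y^3+b=32+b.
\]
In $\R^2$, take $X_1=(\vp_1,0)$, $X_2=(0,\vp_2)$, and $X_3=YS_2/\sqrt2$. Then
\[
\E\|S_3\|^4=\E(\sqrt2+Y)^4=4+24\sqrt2+b>32+b.
\]

Next, even for $H=\R$ and $n=3$, inequality \eqref{eq:real} can hold in general only if $p\in\{2,4\}\cup[5,\infty)$. Indeed, let $f(t):=|t|^p$ with $p>0$. Apply \eqref{eq:real} to the summands $hY$, $-hY'$, and $a\vp$, where $h>0$, $a\in\R$, and $Y'$ is an independent copy of the above $Y$. The result is
\[
(f*\alpha_{hY}*\alpha_{hY})(a)\ge0.
\]
Dividing by $h^6$ and letting $h\downarrow0$, we get $f^{(6)}\ge0$ in the sense of distributions. So $f^{(4)}$ is a convex function, which is the case only for the stated values of $p$.

Inequality \eqref{eq:real} has been proved here for all even $p$, and for all real $p\ge5$ when the summands are centered on lines. We leave it as an \emph{open question} whether it holds for arbitrary independent zero-mean random vectors when $p\ge5$ is not an even integer. By Theorem~\ref{th:real}(i), it cannot fail by more than a factor $2$.

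\end{document}
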